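# The Price of Feedback in Granger Causal Inference: Finite-Sample False Discovery Rate Control and a Sharp $d\log d$ Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Granger causal inference regresses one time series on lagged series that may themselves react to it. We determine how much information this feedback destroys when there are $T$ observations, $d$ unrestricted coefficients, and no model for the dynamics of the regressors. First, we give polynomial-time confidence intervals and a false discovery rate (FDR) procedure that are valid in finite samples under every feedback mechanism. Second, we prove matching lower bounds that apply even when the regressors are in fact Gaussian white noise. There, the classical $T-d$ degrees of freedom are replaced by $T-d\log d$ for one coefficient, and by $T-d\log(d/k)$ for discovering $k$ causes, with sharp constants. Below these thresholds the smallest discoverable effect is larger by a power of $d$. When $T$ is proportional to $d$, not even one coefficient can be estimated consistently. The lower bounds come from a feedback mechanism that forges the end of the trajectory.

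## 1 Introduction

Much of the evidence for causal claims in economics, climatology and neuroscience comes from a single observed trajectory. Following Granger (1969), one fits

$$y_t=x_t^\top\theta+\epsilon_t,\qquad t=1,\dots,T, \tag{1.1}$$

where $x_t\in\mathbb R^d$ collects lagged values of the observed series. Nonzero coefficients are read as Granger causes. The regressors are not a fixed design, because today's shock to the response can move tomorrow's regressors. We call this *feedback*.

Chaudhry, Xu and Gu (2017) asked for confidence intervals and FDR control that survive such dependent observations, together with dependence among the test statistics. They argued through martingales, and their guarantees are asymptotic and assume sparsity. Like most of the literature, they place the boundary between the classical and the high-dimensional regime at $T=d$. Two basic questions remain. Can error rates be guaranteed in finite samples without modelling the feedback? And what does such a guarantee cost?

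We answer both. Our first contribution is a pair of procedures, one for intervals and one for FDR control, whose validity needs only (1.1) with Gaussian noise. It does not need stationarity, mixing, sparsity, an eigenvalue condition or a known noise level.

Our second and main contribution is the exact cost. Suppose the regressors happen to be standard Gaussian white noise, $T\asymp d\log d$, and $k$ of $h$ tested coefficients are large. To first order, and under the conditions of Section 5, we obtain the right-hand column below.

| | Least squares, fixed design | Optimal, valid under feedback |
|---|---|---|
| Interval half-length | $z_{\alpha/2}\sigma/\sqrt{T-d}$ | $z_{\alpha/2}\sigma/\sqrt{T-d\log d}$ |
| Discoverable effect | $\sigma\sqrt{\dfrac{2\log(h/k)}{T-d}}$ | $\sigma\sqrt{\dfrac{2\log(h/k)}{T-d\log(d/k)}}$ |

For a single test, each control variable therefore costs $\log d$ observations instead of one, and the classical regime ends at $T=d\log d$. Making many discoveries at once recovers a precise part of this loss.

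The mechanism is as follows. A weight attached to observation $t$ is safe from feedback if it is chosen before $y_t$ is seen. Such weights can cancel the bias due to $d$ controls in only one random direction per step, so the squared bias decays like $e^{-t/d}$. Our lower bound shows that no method, linear or not, escapes this limit. An adversary can conceal a change of coefficients by keeping an offset orthogonal to each new regressor, and the squared length of this offset grows only like $e^{t/d}$.

Section 2 discusses earlier work. Section 3 defines the model, Section 4 gives the procedures, and Section 5 states the theorems. Section 6 concludes. All proofs are in the appendices.

## 2 Related Work

For sparse autoregressions, asymptotic inference was developed by Chaudhry et al. (2017), Zheng and Raskutti (2019) and Deshpande, Javanmard and Mehrabi (2023). The last of these point out that a de-biasing matrix computed from the whole trajectory is correlated with the noise. Uematsu and Yamagata (2023) and Chi et al. (2025) obtain asymptotic FDR control under assumptions on the dynamics. The finite-sample guarantee of Barber and Candès (2015) requires a fixed design. For the threshold $\sqrt{2\log(h/k)}$ with independent statistics, see Abraham, Castillo and Roquain (2024).

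Regression with unrestricted feedback goes back at least to Lai and Wei (1982). The ellipsoids of Abbasi-Yadkori, Pál and Szepesvári (2011) are valid in finite samples, but their projections on one coordinate are too long by a factor of order $\sqrt d$. Our estimator builds on the $W$-decorrelation of Deshpande et al. (2018), refined by Khamaru et al. (2021). Its recursion is theirs, and is a damped form of the randomized Kaczmarz method (Strohmer and Vershynin, 2009). Fixing a martingale's variance in advance is in the spirit of Lai and Siegmund (1983). Our selection rule uses self-consistency in the sense of Blanchard and Roquain (2008). We add a schedule of weights that attains the optimal constant, and a computable bias bound that is shared among all discoveries.

On the negative side, Khamaru et al. (2021), Lattimore (2023) and Lin et al. (2023) construct special adaptive designs on which estimation is harder than the Gram matrix suggests. Mikusheva and Sølvsten (2025) show that feedback can make least squares inconsistent when $d$ is proportional to $T$, and they repair it under a structured form of feedback. Our bounds apply to all procedures, at the white-noise design, and show that some such structure is necessary. To our knowledge the $d\log d$ threshold is new.

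The lower bound uses three known ideas. Cai and Guo (2017) let the law of the design depend on the unknown coefficients. The splitting lemma of Aumann and Maschler (1995) realizes prescribed posteriors through a signal. Mixtures are compared by the second-moment method of Ingster and Suslina (2003).

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and TV for total variation distance. The normal law is $\mathcal N$, and $z_a=\Phi^{-1}(1-a)$. Positive constants $c,C$ may change from line to line, and $c_\varepsilon,C_\varepsilon$ may depend on $\varepsilon$.

## 3 Granger Causality under Feedback

A **feedback model** consists of $\theta\in\mathbb R^d$, $\sigma>0$, a filtration $(\mathcal F_t)$ and a process satisfying (1.1) such that:

- $x_t$ is $\mathcal F_{t-1}$-measurable;
- $\epsilon_t\sim\mathcal N(0,\sigma^2)$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$.

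Every equation of a Gaussian vector autoregression (VAR) is a feedback model, with $d$ equal to the number of series times the number of lags. The other series may also be nonlinear or nonstationary. We assume $d\le T$ throughout.

The **white design** is the case in which the $x_t$ are i.i.d. $\mathcal N(0,I_d)$ and independent of the noise. It is a stable VAR(1) in which $d$ white-noise series drive the response.

We test $\theta_j=0$ for $j$ in a given set $H$ of size $h$. For a selected set $\widehat S\subseteq H$,

$$\mathrm{FDR}=\mathbb E\,\frac{|\{j\in\widehat S:\theta_j=0\}|}{\max(|\widehat S|,1)}.$$

If each selection carries a sign, the *directional* FDR also counts wrong signs as errors. It is at least the FDR.

## 4 Finite-Sample Inference

### 4.1 Confidence Intervals and Hypothesis Tests

Fix $\alpha\in(0,1)$ and integers $q\ge1$ and $n\ge0$. In a VAR, $q$ is the lag order. Put

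$$\omega=(T/d)^{1/4},\quad T_0=\lceil T/\omega\rceil,\quad T_1=T-2T_0-n,\quad \delta=\frac{\alpha}{6\omega},\quad L=4d+6\log\frac1\delta .$$

Divide time into consecutive *pilot*, *main*, *cooling* and *final* phases, of lengths $T_0,T_1,T_0,n$. Let $\widehat\Gamma$ be the pilot average of $x_tx_t^\top$, and put $\tilde x_t=\widehat\Gamma^{-1/2}x_t$. Define $R_t=I-\sum_{r\le t}f_r\tilde x_r^\top$, where

$$f_t=\begin{cases}\tilde x_t/T_1&\text{in the main phase},\\ R_{t-1}\tilde x_t/\max(\|\tilde x_t\|^2,\lambda_t)&\text{in the last two phases, if }q\text{ divides }t,\\ 0&\text{otherwise.}\end{cases}$$

Here $\lambda_t=\sqrt{dT}$ during cooling and $\lambda_t=d$ in the final phase. The weights $W_t=\widehat\Gamma^{-1/2}f_t$ are $\mathcal F_{t-1}$-measurable.

Let $\widehat\theta$ be the least squares estimator from the $T'=T-T_0$ observations after the pilot, with residual sum of squares RSS. The de-biased estimator is

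$$\widehat\theta^u=\widehat\theta+\sum_tW_t\,(y_t-x_t^\top\widehat\theta).$$

We also compute

$$\widehat\sigma^2=\frac{\mathrm{RSS}}{T'-2\sqrt{T'\log(1/\delta)}-L},\qquad B=\widehat\sigma\,\|\widehat\Gamma^{-1/2}R_T\|\sqrt{2L/T},$$

$$V_j=\sum_tW_{tj}^2,\qquad v_j=(1+\omega^{-1/2})\,(\widehat\Gamma^{-1})_{jj}/T_1 .$$

The number $B$ bounds the Euclidean norm of the entire bias vector. The number $v_j$ is a variance budget that is known at the end of the pilot.

Call the run *accepted* if $T_1\ge1$, $\widehat\Gamma$ is invertible, the denominator of $\widehat\sigma^2$ is positive, and the eigenvalues of $G=\sum_{t>T_0}\tilde x_t\tilde x_t^\top$ lie in $[T/2,2T]$. Call $j$ *usable* if the run is accepted and $V_j\le v_j$. For usable $j$, set

$$I_j=\widehat\theta^u_j\pm\Big(\widehat\sigma z_{(\alpha-3\delta)/2}\sqrt{v_j}+\widehat\sigma z_{\delta/2}\sqrt{v_j-V_j}+B\Big). \tag{4.1}$$

Otherwise set $I_j=\mathbb R$. The corresponding test rejects when $0\notin I_j$.

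### 4.2 False Discovery Rate Control

Let $J=\lceil\log_2(2h)\rceil$. Run the construction for each $n=\lfloor iT/J\rfloor$, $0\le i<J$. For each such $n$ and each $\ell\in\{1,2,4,\dots,2^{J-1}\}$, let $S_{n,\ell}$ be the set of usable $j\in H$ with

$$|\widehat\theta^u_j|>\widehat\sigma\sqrt{2v_j\log\frac{6J^2h}{\alpha\ell}}+BJ\sqrt{\frac3{\alpha\ell}}. \tag{4.2}$$

The output $\widehat S$ is the union of those $S_{n,\ell}$ with $|S_{n,\ell}|\ge\ell$. Each discovery takes the sign of $\widehat\theta_j^u$ from one such set that contains it. The rule takes $O(JTd^2)$ arithmetic operations and does not need to know the number of causes.

## 5 Main Theory

**Definition 5.1.** An interval is *valid* if its coverage is at least $1-\alpha$ in every feedback model. A selection rule is *valid* if its FDR, or its directional FDR where so specified, is at most $\alpha$ in every feedback model.

**Theorem 5.2.** For all $T$, $d$, $q$ and $n$, the interval (4.1) is valid. The rule of Section 4.2 is valid for the directional FDR.

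Power requires a condition on the regressors. In asymptotic statements $d\to\infty$, while $\alpha$ and the constants below stay fixed.

**Assumption 5.3.** The process $(x_t)$ is centered, stationary and Gaussian, with covariance $\Gamma\succeq C_{\min}I$. For all deterministic vectors $a_t$,

$$\operatorname{Var}\Big(\sum_ta_t^\top x_t\Big)\le C_{\max}\sum_t\|a_t\|^2,\qquad\text{and}\qquad \operatorname{Cov}(x_t\mid x_1,\dots,x_{t-q})\succeq\frac q\kappa\,\Gamma .$$

This holds for Gaussian VAR($q$) processes whose spectral density is bounded above and below. The white design has $q=\kappa=1$. Write $\Omega=\Gamma^{-1}$.

**Theorem 5.4.** Suppose Assumption 5.3 holds, $T/d\to\infty$ and $\log T=o(d)$. Fix $\varepsilon\in(0,1)$, and let $n\le(1-\varepsilon)T$.

(a) The interval (4.1) has length

$$(1+o_P(1))\,2z_{\alpha/2}\,\sigma\sqrt{\frac{\Omega_{jj}}{T-n}}+o_P\big(\sigma e^{-(1-\varepsilon)n/(2\kappa d)}\big).$$

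(b) Let $K\subseteq H$ have size $k\to\infty$, with $k\le h^{1-c_0}$ for a fixed $c_0>0$. Suppose that for all $j\in K$,

$$|\theta_j|\ge(1+\varepsilon)\,\sigma\sqrt{\frac{2\Omega_{jj}\log(h/k)}{T-n}}+\frac{\sigma\log h}{\sqrt k}\,e^{-(1-\varepsilon)n/(2\kappa d)}. \tag{5.1}$$

Then $|\widehat S\cap K|/k\to1$ in probability.

If $T/(d\log T)\to\infty$, the choice $n=\lceil\sqrt{Td\log T}\rceil$ shows that protection against arbitrary feedback costs nothing to first order. For smaller $T$, the procedures give up their last $n$ observations. The next theorem shows that every procedure must do so.

Split $x_t=(z_t,w_t)$ and $\theta=(\beta,\vartheta)$, where the second blocks have dimension $N$ and act as controls.

**Theorem 5.5 (the end of the trajectory can be forged).** Let $0\le n\le T\le\Lambda$ and $\varepsilon\in(0,1)$. Draw $\beta$ from any prior with finite variance. Independently draw $\vartheta\sim\mathcal N(0,\sigma^2\Lambda^{-1}I_N)$, and generate data $\mathcal D$ from the white design. Let $\beta'$ be a fresh draw from the posterior of $\beta$ given only the first $T-n$ observations.

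There is a mixture of feedback models, all with noise level $\sigma$, in which the joint law of the true first block and the data is within total variation distance

$$C_\varepsilon\,\frac\Lambda N\,e^{(1+\varepsilon)n/N}\,\frac{\operatorname{tr}\operatorname{Cov}(\beta)}{\sigma^2}+C_\varepsilon T^3e^{-c_\varepsilon N} \tag{5.2}$$

of the law of $(\beta',\mathcal D)$.

When (5.2) is small, the data look like an ordinary i.i.d. regression, yet the last $n$ observations add nothing about the true coefficients of interest. The lower bounds below follow from this, and they hold even if $\sigma$ is known. Fix $c_0,\varepsilon\in(0,1)$.

**Corollary 5.6 (one coefficient).** Suppose $T\asymp d\log d$ and $T\ge(1+c_0)d\log d$. Put

$$\ell^*=\frac{2z_{\alpha/2}\,\sigma}{\sqrt{T-d\log d}} .$$

Under the white design, the interval (4.1) with a suitable $n$ has length at most $(1+\varepsilon)\ell^*$ with probability tending to one, uniformly in $\theta$. No valid interval has this property with $(1-\varepsilon)\ell^*$ in its place.

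**Corollary 5.7 (proportional dimension).** For each $\tau\ge1$ there is $b>0$ with the following property. Let $T\le\tau d$, and let $\mathcal X$ be any event about the regressors whose probability under the white design tends to one. For large $d$ and every estimator $\check\theta_1$, some feedback model satisfies

$$\mathbb P\big(\mathcal X\text{ holds and }|\check\theta_1-\theta_1|\ge b\sigma\big)\ge1/4 .$$

For example, when $T\ge2d$, the event $\mathcal X$ may say that the Gram matrix is well conditioned.

We now turn to multiple testing. Call an effect size $b$ *attainable* if some valid rule has $|\widehat S\cap K|/k\to1$ in probability under the white design, whenever $K\subseteq H$ consists of $k$ indices with $|\theta_j|\ge b$.

**Theorem 5.8 (sharp threshold for FDR control).** Suppose $T\asymp d\log d$, $k\to\infty$ and $k\le h^{1-c_0}$. Consider either the FDR with $h=o(d)$, or the directional FDR with $\alpha<1/2$ and any $h\le d$.

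(i) If $T\ge(1+c_0)\,d\log(d/k)$, then $(1+\varepsilon)b^*$ is attainable and $(1-\varepsilon)b^*$ is not, where

$$b^*=\sigma\sqrt{\frac{2\log(h/k)}{T-d\log(d/k)}} .$$

(ii) If $T\le(1-c_0)\,d\log(d/k)$, then $d^{\varepsilon}b^\circ$ is attainable and $d^{-\varepsilon}b^\circ$ is not, where $b^\circ=\sigma e^{-T/(2d)}/\sqrt k$.

The rule of Section 4.2 achieves both positive statements. In the negative statements, every valid rule has a $\theta$, with at least $k$ tested coefficients of the stated size, at which $\mathbb P(|\widehat S|\ge\varepsilon k)\le\alpha+o(1)$ under the white design. In the directional case the bound is $2\alpha+o(1)$.

## 6 Conclusion

Confidence intervals and FDR control for Granger causes can be guaranteed in finite samples from the response equation alone. The guarantee costs $d\log(d/k)$ observations, even on data that contain no feedback. To avoid this cost, one must restrict the coefficients or the dynamics.

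The scope of the result has limits. The forging mechanism is nonlinear and has long memory, so the lower bounds do not apply to an analyst who knows that the whole system is a linear VAR. The constants are sharp at the white design, and we do not know whether $\kappa$ is optimal for persistent regressors. The phase lengths were chosen for the proofs and have not been tested numerically.

## References

- Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Abraham, K., Castillo, I. and Roquain, E. Sharp multiple testing boundary for sparse sequences. *Annals of Statistics*, 2024.
- Aumann, R. and Maschler, M. *Repeated Games with Incomplete Information*. MIT Press, 1995.
- Barber, R. and Candès, E. Controlling the false discovery rate via knockoffs. *Annals of Statistics*, 2015.
- Blanchard, G. and Roquain, E. Two simple sufficient conditions for FDR control. *Electronic Journal of Statistics*, 2008.
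- Cai, T. and Guo, Z. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics*, 2017.
- Chaudhry, A., Xu, P. and Gu, Q. Uncertainty assessment and false discovery rate control in high-dimensional Granger causal inference. *ICML*, 2017.
- Chi, C.-M., Fan, Y., Ing, C.-K. and Lv, J. High-dimensional knockoffs inference for time series data. *JASA*, 2025.
- Deshpande, Y., Javanmard, A. and Mehrabi, M. Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. *JASA*, 2023.
- Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. Accurate inference for adaptive linear models. *ICML*, 2018.
- Granger, C. Investigating causal relations by econometric models and cross-spectral methods. *Econometrica*, 1969.
- Ingster, Y. and Suslina, I. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
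- Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.
- Lai, T. and Siegmund, D. Fixed accuracy estimation of an autoregressive parameter. *Annals of Statistics*, 1983.
- Lai, T. and Wei, C. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 1982.
- Lattimore, T. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.
- Laurent, B. and Massart, P. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 2000.
- Lin, L., Ying, M., Ghosh, S., Khamaru, K. and Zhang, C.-H. Statistical limits of adaptive linear models: low-dimensional estimation and inference. *NeurIPS*, 2023.
- Mikusheva, A. and Sølvsten, M. Linear regression with weak exogeneity. *Quantitative Economics*, 2025.
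- Strohmer, T. and Vershynin, R. A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications*, 2009.
- Uematsu, Y. and Yamagata, T. Discovering the network Granger causality in large vector autoregressive models. arXiv:2303.15158, 2023.
- Zheng, L. and Raskutti, G. Testing for high-dimensional network parameters in auto-regressive models. *Electronic Journal of Statistics*, 2019.

## A A Contraction Lemma

The following lemma is used in both the upper and the lower bound. It is essential that its prefactor does not depend on the dimension.

**Lemma A.1.** Let $(\xi_i,\gamma_i)_{i\le m}$ be adapted to a filtration, with $\xi_i\in\mathbb R^d$ and $0\le\gamma_i\le\|\xi_i\|^{-2}$. Suppose that, given the past, $\xi_i$ is Gaussian with covariance at least $\rho I$, where $\rho>0$. Put $K_i=I-\gamma_i\xi_i\xi_i^\top$. Fix $\lambda\ge\rho d$ and $\varepsilon\in(0,1)$. Outside an event of probability $e^{-d}$, the condition $\min_i\gamma_i\ge1/\lambda$ implies

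$$\|K_m\cdots K_1\|^2\le4e^{3/\varepsilon}e^{-(1-\varepsilon)\rho m/\lambda}.$$

*Proof.* For every vector $v$,

$$\|K_iv\|^2\le\|v\|^2-\gamma_i(\xi_i^\top v)^2. \tag{A.1}$$

Fix a unit vector $v_0$. Let $v_i=K_iv_{i-1}$ and $g_i=\xi_i^\top v_{i-1}/\|v_{i-1}\|$, using any fixed unit direction if $v_{i-1}=0$. Given the past, $g_i$ is Gaussian with variance at least $\rho$. Hence

$$\mathbb E[e^{-\varepsilon g_i^2/\rho}\mid\text{past}]\le(1+2\varepsilon)^{-1/2}\le e^{-\varepsilon(1-\varepsilon)}.$$

By Markov's inequality, $\sum_i g_i^2/\rho\ge(1-\varepsilon)m-3d/\varepsilon$ except with probability $e^{-3d}$. When $\min_i\gamma_i\ge1/\lambda$, (A.1) gives $\|v_m\|^2\le\exp(-\sum_i g_i^2/\lambda)$. Take a union bound over a $1/2$-net of the sphere with at most $5^d$ points. The operator norm is at most twice the maximum over the net. ∎

## B Proofs of the Upper Bounds

Since $\sum_tf_tx_t^\top=(I-R_T)\widehat\Gamma^{1/2}$, we have

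$$\widehat\theta^u-\theta=M+\Psi,\qquad M=\sum_tW_t\epsilon_t,\qquad\Psi=\widehat\Gamma^{-1/2}R_T\widehat\Gamma^{1/2}(\widehat\theta-\theta).$$

### B.1 Proof of Theorem 5.2

Condition on $\mathcal F_{T_0}$. We may assume that $\widehat\Gamma$ is invertible and ignore runs with $T_1<1$.

*The bias.* Let $Z=\sum_{t>T_0}\tilde x_t\epsilon_t$. The self-normalized inequality of Abbasi-Yadkori et al. (2011, Theorem 1) holds for any predictable regressors. It gives, with probability at least $1-\delta$,

$$Z^\top(G+TI)^{-1}Z\le\sigma^2\{\log\det(I+G/T)+2\log(1/\delta)\}.$$

By Laurent and Massart (2000, Lemma 1), $\sum_{t>T_0}\epsilon_t^2\ge\sigma^2(T'-2\sqrt{T'\log(1/\delta)})$ with probability at least $1-\delta$. Let $\mathcal E_0$ be the intersection of these two events. It does not depend on $n$.

On an accepted run, $G+TI\preceq3G$ and $\det(I+G/T)\le3^d$. On $\mathcal E_0$ this gives $Z^\top G^{-1}Z\le\sigma^2L$. Now $\mathrm{RSS}=\sum_{t>T_0}\epsilon_t^2-Z^\top G^{-1}Z$ and $\widehat\Gamma^{1/2}(\widehat\theta-\theta)=G^{-1}Z$. So on $\mathcal E_0$, every accepted run satisfies

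$$\widehat\sigma\ge\sigma,\qquad\|\Psi\|\le B. \tag{B.1}$$

*The noise.* Fix $j$. Replace $W_{tj}$ by the predictable weight $W_{tj}\mathbf 1\{\sum_{r\le t}W_{rj}^2\le v_j\}$, and call the resulting sums $\bar M_j$ and $\bar V_j\le v_j$. They equal $M_j$ and $V_j$ when $j$ is usable.

For real $u$, the variable $\exp(\mathrm iu\bar M_j+u^2\sigma^2\bar V_j/2)$ is the terminal value of a bounded martingale with mean one. Let $g\sim\mathcal N(0,1)$ be independent of everything else. Computing the characteristic function gives

$$\bar M_j+\sigma(v_j-\bar V_j)^{1/2}g\sim\mathcal N(0,\sigma^2v_j). \tag{B.2}$$

By (B.1) and (B.2), the interval misses $\theta_j$ with probability at most $2\delta+(\alpha-3\delta)+\delta=\alpha$. By the symmetry of $g$, we also have, for $u\ge0$,

$$\mathbb P\big(j\text{ usable},\ |M_j|>u\sigma\sqrt{v_j}\big)\le4\Phi(-u)\le2e^{-u^2/2}. \tag{B.3}$$

*The FDR.* Work on $\mathcal E_0$. If $j\in S_{n,\ell}$ is null or has the wrong sign, then $|M_j+\Psi_j|\ge|\widehat\theta_j^u|$. So $|M_j|$ exceeds the first term of (4.2), or $|\Psi_j|$ exceeds the second.

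By (B.3), the expected number of indices of the first kind is at most $\alpha\ell/(3J^2)$. By (B.1), the number of the second kind is at most $\alpha\ell/(3J^2)$. Whenever $S_{n,\ell}$ contributes to $\widehat S$, we have $|\widehat S|\ge\ell$. Summing over the at most $J^2$ pairs bounds the directional FDR by $2\alpha/3+2\delta\le\alpha$. ∎

### B.2 Proof of Theorem 5.4

For a unit vector $v$, the Gaussian sequence $(v^\top x_t)$ has a covariance matrix of norm at most $C_{\max}$. Concentration of Gaussian quadratic forms and a $1/4$-net then show that the average of $x_tx_t^\top$ over a given interval of length $m\ge d$ is within $O_P(\sqrt{d/m})$ of $\Gamma$.

It follows that the run is accepted with probability tending to one, and that $v_j=(1+o_P(1))\Omega_{jj}/(T-n)$ uniformly in $j$. Also $\widehat\sigma/\sigma\to1$, by (B.1) and $\mathrm{RSS}\le\sum_t\epsilon_t^2$. Since $\log T=o(d)$, the chi-square tail bound gives $\max_t\|\tilde x_t\|^2\le(1+o_P(1))d$.

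Let $R'$ and $R''$ be the values of $R_t$ after the main and cooling phases. Then $\|R'\|^2=O_P(d/T_0)=O_P(\omega^{-3})$. Each later update is $R_t=R_{t-1}(I-\gamma_t\tilde x_t\tilde x_t^\top)$, where $\gamma_t=1/\max(\|\tilde x_t\|^2,\lambda_t)$.

Updates occur $q$ steps apart. For any fixed small $\varepsilon'>0$, Lemma A.1 therefore applies with $\rho=(1-\varepsilon')q/\kappa\le1$, on a pilot event whose probability tends to one. Use $\lambda=\sqrt{dT}$ in the cooling phase and $\lambda=(1+\varepsilon')d$ in the final phase. With $\varepsilon'$ small enough, this gives

$$\|R''\|^2=O_P(\omega^{-3}e^{-c\omega}),\qquad B=o_P\big(\sigma e^{-(1-\varepsilon)n/(2\kappa d)}\big). \tag{B.4}$$

Next let $r_t=R_t^\top\widehat\Gamma^{-1/2}e_j$. At an update, $W_{tj}=\gamma_tr_{t-1}^\top\tilde x_t$. So (A.1) gives $W_{tj}^2\le(\|r_{t-1}\|^2-\|r_t\|^2)/\lambda_t$. Telescoping within each of the last two phases yields, for all $j$ at once,

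$$\left|\frac{T_1V_j}{(\widehat\Gamma^{-1})_{jj}}-1\right|\le\|R'\|+\frac{T\|R'\|^2}{\sqrt{dT}}+\frac{T\|R''\|^2}{d}=O_P(\omega^{-1}).$$

Hence $0\le1-V_j/v_j\le2\omega^{-1/2}$ for all $j$, with probability tending to one. Since $z_{\delta/2}=O(\sqrt{\log\omega})$, part (a) follows.

For part (b), use the smallest grid value that is at least $n$. It equals $n+o(T)$, so the estimates above still hold. Choose $\ell\in(k/4,k/2]$. The first term of (4.2) is then $1+o_P(1)$ times $\sigma\{2\Omega_{jj}\log(h/k)/(T-n)\}^{1/2}$. By (B.4), the second term of (4.2) is negligible compared with the second term of (5.1).

By (B.1), at most $\alpha\ell/(3J^2)=o(k)$ biases exceed the second term of (4.2). By (B.3) and Markov's inequality, only $o_P(k)$ indices in $K$ have $|M_j|$ above $\varepsilon/2$ times the first term. Thus $S_{n,\ell}$ contains $k-o_P(k)$ elements of $K$. With probability tending to one it has at least $\ell$ elements and is included in $\widehat S$. ∎

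## C Proof of Theorem 5.5

By scaling, take $\sigma=1$. We may assume that $N$ exceeds a constant depending on $\varepsilon$. The plan is to prescribe Gaussian posteriors for $\vartheta$ that conceal a change $\Delta$ in the first block, and then to find a feedback mechanism that produces them.

### C.1 One Step

Fix $\Delta$, and let $x=(z,w)$ be standard Gaussian. Put

$$u=\frac w{\|w\|},\qquad\Pi=I-uu^\top,\qquad\varrho=\min\Big(\frac1{\|w\|},\frac2{\sqrt N}\Big),\qquad\nu=\frac N{N-1}.$$

For symmetric $S$ we have $\mathbb E[(u^\top Su)uu^\top]=(2S+\operatorname{tr}(S)I)/(N(N+2))$. Hence the map $\mathcal A(S)=\mathbb E[\Pi S\Pi]$ satisfies

$$\mathcal A(S)=aS+\frac{\operatorname{tr}(S)\,I}{N(N+2)},\qquad\mathcal A^{-1}(S)=\frac1a\Big(S-\frac{\operatorname{tr}(S)\,I}{(N-1)(N+2)}\Big), \tag{C.1}$$

where $a=1-\frac2N+\frac2{N(N+2)}\ge\nu^{-2}$.

Given $m\in\mathbb R^N$ and a symmetric matrix $D$, define

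$$m^+=\nu\Pi m-\varrho\,(z^\top\Delta)u,\quad\Xi=\operatorname{Cov}(m^+),\quad\widetilde D=\mathcal A^{-1}(D+\Xi),\quad D^+=\Pi\widetilde D\Pi. \tag{C.2}$$

Then

$$\mathbb Em^+=m,\qquad\mathbb ED^+=D+\Xi,\qquad\|\Xi\|\le12(\|m\|^2+\|\Delta\|^2)/N^2. \tag{C.3}$$

Moreover, whenever $\|w\|\ge\sqrt N/2$,

$$z^\top\Delta+w^\top m^+=0,\qquad D^+w=0. \tag{C.4}$$

**Lemma C.1.** There are absolute constants $\eta_0\in(0,1)$ and $C$ with the following property. Suppose $P\succeq I/(10\Lambda)$ and

$$\eta:=\Lambda\Big(\|D\|+\frac{\|m\|^2+\|\Delta\|^2}N\Big)\le\eta_0 .$$

Then $P-D$ and every value of $P-D^+$ are at least $I/(20\Lambda)$, and

$$\mathrm{TV}\big(\mathbb E_x\,\mathcal N(m^+,P-D^+),\ \mathcal N(m,P-D)\big)\le C\eta/N .$$

*Proof.* Put $s=\eta/\Lambda$. The case $s=0$ is trivial. By (C.1) and (C.3), the matrix $F=\widetilde D/s$ satisfies $\|F\|\le C$. This proves the first claim for small $\eta_0$. Also $D-\widetilde D=\mathcal A(\widetilde D)-\widetilde D-\Xi$ has norm at most $Cs/N$.

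*A complex shift.* Let $g_0\in\mathbb R^N$ and $g_1,g_2,g_3\in\mathbb R$ be standard Gaussians, independent of each other and of $x$. Allow symmetric complex square roots, and set

$$\chi_1=-\frac{\nu u^\top m+\varrho z^\top\Delta}{\sqrt s}+\frac{g_1+\mathrm ig_2}{\sqrt2}+(-u^\top Fu)^{1/2}g_3,\qquad\chi_2=\frac{g_1-\mathrm ig_2}{\sqrt2},$$

$$\zeta_0=\frac m{N-1}+(D-\widetilde D)^{1/2}g_0,\qquad\zeta_1=\sqrt s\,(\chi_1u+\chi_2Fu),\qquad\zeta=\zeta_0+\zeta_1 .$$

Transposes below involve no conjugation. Given $x$, the vector $\zeta$ is an affine function of real Gaussians. Its mean is $m^+-m$, and its centered bilinear second moment is

$$D-\widetilde D+uu^\top\widetilde D+\widetilde Duu^\top-(u^\top\widetilde Du)uu^\top=D-D^+ .$$

By (C.3), therefore, $\mathbb E\zeta=0$ and $\mathbb E\zeta\zeta^\top=0$.

The variables $\chi_1$, $\chi_2$ and $\|\zeta\|/\sqrt s$ have sub-Gaussian norms bounded by an absolute constant. So does $\sqrt N\,v^\top u$ for every unit vector $v$. By Hölder's inequality, for every complex vector $v$,

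$$\|v^\top\zeta_0\|_{L^8}+\|v^\top\zeta_1\|_{L^8}\le C\sqrt{s/N}\,\|v\|. \tag{C.5}$$

Let $Q=(P-D)^{-1}$, so that $\|Q\|\le20\Lambda$. Let $f$ be the $\mathcal N(0,P-D)$ density, extended analytically to complex arguments. Comparing Fourier transforms shows that $\mathbb Ef(\cdot-\zeta)$ is the density of the mixture translated by $-m$. The chi-square divergence between the two laws in the lemma thus equals

$$\mathbb Ee^Y-1,\qquad Y=\zeta^\top Q\zeta',$$

where $\zeta'$ is an independent copy of $\zeta$. For small $\eta_0$ we have $\mathbb Ee^{20\Lambda\|\zeta\|^2}\le C$. This justifies both uses of Fubini's theorem, and it gives $\mathbb Ee^{2|Y|}\le C$.

*Expanding the exponential.* We have $\mathbb EY=\mathbb EY^2=0$. By (C.5), $\|Y\|_{L^8}\le C\eta/\sqrt N$. The Cauchy–Schwarz inequality then bounds the remainder after the cubic term by $\mathbb E|Y|^4e^{|Y|}\le C\eta^4/N^2$.

For the cubic term, let $A$ be a real symmetric 3-tensor and $g$ a standard Gaussian vector in $\mathbb R^N$. Wick's formula gives

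$$\mathbb E\langle A,g^{\otimes3}\rangle^2=6\|A\|_F^2+9\sum_i\Big(\sum_jA_{ijj}\Big)^2\le15N\|A\|_F^2 .$$

Dividing by $\mathbb E\|g\|^6\ge N^3$ gives $\mathbb E\langle A,u^{\otimes3}\rangle^2\le15\|A\|_F^2/N^2$. By duality, every complex random variable $\chi$ satisfies

$$\|\mathbb E\,\chi u^{\otimes3}\|_F\le C\|\chi\|_{L^2}/N .$$

Expanding $\zeta_1^{\otimes3}$ into eight terms and using $\|F\|\le C$, we obtain $\|\mathbb E\zeta_1^{\otimes3}\|_F\le Cs^{3/2}/N$.

By (C.5), $\|\mathbb E\zeta_1\|\le C\sqrt{s/N}$ and $\|\mathbb E\zeta_1\zeta_1^\top\|_F\le Cs/\sqrt N$. So the third central moment of $\zeta_1$ also has norm at most $Cs^{3/2}/N$. This central moment equals $\mathbb E\zeta^{\otimes3}$, because $\zeta_0$ is independent of $\zeta_1$ and symmetric about its mean. Hence

$$|\mathbb EY^3|\le\|Q\|^3\,\|\mathbb E\zeta^{\otimes3}\|_F^2\le C\eta^3/N^2 .$$

The chi-square divergence is therefore at most $C\eta^3/N^2$. Taking the square root proves the lemma. ∎

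### C.2 The Feedback Mechanism

Let $\mathbb W$ be the law of $(\beta,\beta',\mathcal D)$ in the theorem. Define a second law $\mathbb F$ as follows. Draw the true parameter $(\beta',\vartheta)$ from the prior, and run the white design for $T-n$ steps. Then draw a decoy $\beta$ from the posterior given those observations.

Let $\mathcal G$ consist of $\beta$, $\beta'$ and the first $T-n$ observations. It has the same law under $\mathbb W$ and $\mathbb F$, since in both cases $\beta$ and $\beta'$ are independent posterior draws. Condition on $\mathcal G$, put $\Delta=\beta'-\beta$, and number the remaining steps $i=1,\dots,n$.

Let $\mathcal N(\mu_i,P_i)$ be the white-design posterior of $\vartheta$ after step $i$, computed with first block $\beta$. Thus $P_i^{-1}$ is $\Lambda I$ plus the sum of all $ww^\top$ observed so far. Under $\mathbb F$, the law of $\vartheta$ given $\mathcal G$ is $\mathcal N(\mu_0+m_0,P_0)$, where

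$$m_0=-P_0\sum_{t\le T-n}w_tz_t^\top\Delta .$$

Set $D_0=0$, and define $(m_i,D_i)$ by applying (C.2) with the regressor $x_i$. Let $\eta_i$ be the corresponding value of $\eta$.

Let $\mathcal B_i$ be the event that $P_r\succeq I/(10\Lambda)$ and $\eta_r\le\eta_0$ for $0\le r\le i$, and $\|w_r\|\ge\sqrt N/2$ for $1\le r\le i$. On $\mathcal B_i$ define $\pi_i=\mathcal N(\mu_i+m_i,P_i-D_i)$. On $\mathcal B_{i-1}$, for each candidate value $x$ of $x_i$, define

$$\pi_i^x=\mathcal N(\mu_{i-1}+m_i,\,P_{i-1}-D_i),\qquad\bar\pi_i=\int\pi_i^x\,\phi(x)\,dx,$$

where $\phi$ is the standard Gaussian density.

We now complete the definition of $\mathbb F$. On $\mathcal B_{i-1}$, draw $x_i$ from the density

$$\phi(x)\,\pi_i^x(\vartheta)/\bar\pi_i(\vartheta).$$

Otherwise draw $x_i$ from $\phi$. Then set $y_i=z_i^\top\beta'+w_i^\top\vartheta+\epsilon_i$, with fresh noise. For each fixed $(\beta',\vartheta)$, this is a feedback model.

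The key property comes from (C.4). Suppose $\vartheta\sim\pi_i^x$ and $\|w\|\ge\sqrt N/2$. Then $y_i$ is Gaussian with mean $z^\top\beta+w^\top\mu_{i-1}$ and variance $1+w^\top P_{i-1}w$, exactly as under $\mathbb W$. Its covariance with $\vartheta$ is $P_{i-1}w$, again as in the white design. So conditioning on $y_i$ turns $\pi_i^x$ into $\pi_i$.

For finite measures, write $\operatorname{ex}(\mu,\mu')=\sup_A\{\mu(A)-\mu'(A)\}$. This quantity obeys the triangle inequality, does not increase under a Markov kernel, and equals TV for probability measures.

Let $\mathbb F_i$ be the law under $\mathbb F$ of $\vartheta$ and the history through step $i$. Let $\mathbb S_i$ be the measure $\mathbf 1_{\mathcal B_i}\mathbb W(d\,\text{history})\,\pi_i(d\vartheta)$. We have $\mathbb S_0\le\mathbb F_0$. In $\mathbb S_{i-1}$, replace $\pi_{i-1}$ by $\bar\pi_i$, apply one transition of $\mathbb F$, and restrict to $\mathcal B_i$. By the key property, the result is $\mathbb S_i$. Lemma C.1 therefore gives

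$$\operatorname{ex}(\mathbb S_i,\mathbb F_i)\le\operatorname{ex}(\mathbb S_{i-1},\mathbb F_{i-1})+\frac CN\,\mathbb E_{\mathbb W}[\mathbf 1_{\mathcal B_{i-1}}\eta_{i-1}\mid\mathcal G]. \tag{C.6}$$

Sum over $i$, integrate out $\vartheta$, and average over $\mathcal G$. The distance in the theorem is then at most

$$\mathbb W(\mathcal B_n^c)+\frac CN\sum_{i<n}\mathbb E_{\mathbb W}[\mathbf 1_{\mathcal B_i}\eta_i]. \tag{C.7}$$

### C.3 Growth of the Offsets

All probabilities now refer to $\mathbb W$. Let $\mathcal E$ be the event that:

- the $T\times d$ design matrix has norm at most $3\sqrt T$;
- $N/4\le\|w_i\|^2\le(1+\varepsilon)N$ for $1\le i\le n$;
- $\|\Pi_i\cdots\Pi_r\|^2\le C_\varepsilon e^{-(1-2\varepsilon)(i-r+1)/N}$ for $1\le r\le i\le n$.

Standard Gaussian norm bounds and Lemma A.1 give $\mathbb W(\mathcal E^c)\le CT^2e^{-c_\varepsilon N}$.

On $\mathcal E$ we have $\|m_0\|\le9\|\Delta\|$. Condition on any value of $\mathcal G$ for which this inequality holds. Put $U_i=\|m_i\|^2+4\|\Delta\|^2$. From

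$$\|m_i\|^2=\nu^2\|\Pi_im_{i-1}\|^2+\varrho_i^2(z_i^\top\Delta)^2$$

we get $\mathbb EU_i\le\nu\,\mathbb EU_{i-1}$ and $\mathbb E(U_i-U_{i-1})_+\le C\,\mathbb EU_{i-1}/N$. Hence

$$\mathbb EU_i\le C\nu^i\|\Delta\|^2,\qquad\mathbb E\max_{i\le n}U_i\le C(1+n/N)\nu^n\|\Delta\|^2. \tag{C.8}$$

Next put $E_i=D_{i-1}+\Xi_i$. By (C.1),

$$\mathbb E[\|D_i\|_F^2\mid\text{past}]=\langle\mathcal A^{-1}(E_i),E_i\rangle\le\nu^2\|E_i\|_F^2 .$$

Jensen's inequality, (C.3) and (C.8) give

$$\mathbb E\|E_{i+1}\|_F\le\nu\,\mathbb E\|E_i\|_F+C\nu^i\|\Delta\|^2N^{-3/2}.$$

It follows that $\mathbb E|\operatorname{tr}E_i|\le\sqrt N\,\mathbb E\|E_i\|_F\le C(i/N)\nu^i\|\Delta\|^2$. Therefore

$$\Upsilon_i:=\Xi_i-\frac{\operatorname{tr}(E_i)\,I}{(N-1)(N+2)}\qquad\text{satisfies}\qquad\mathbb E\|\Upsilon_i\|\le C(1+n/N)\,\nu^i\|\Delta\|^2/N^2 .$$

The recursion for $D_i$ reads $D_i=a^{-1}\Pi_i(D_{i-1}+\Upsilon_i)\Pi_i$. It unrolls to

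$$D_i=\sum_{r=1}^ia^{-(i-r+1)}\,\Pi_i\cdots\Pi_r\,\Upsilon_r\,\Pi_r\cdots\Pi_i .$$

Since $a^{-1}\le\nu^2$ and $\nu\le e^{(1+\varepsilon)/N}$, on $\mathcal E$ we have

$$\max_{i\le n}\|D_i\|\le C_\varepsilon\sum_{r=1}^ne^{(1+4\varepsilon)(n-r+1)/N}\|\Upsilon_r\| .$$

Take expectations, combine with (C.8), and average over $\mathcal G$. Using $\mathbb E\|\Delta\|^2\le2\operatorname{tr}\operatorname{Cov}(\beta)$, we obtain

$$\mathbb E\big[\mathbf 1_{\mathcal E}\max_{i\le n}\eta_i\big]\le C_\varepsilon\frac\Lambda N(1+n/N)^2e^{(1+4\varepsilon)n/N}\operatorname{tr}\operatorname{Cov}(\beta). \tag{C.9}$$

On $\mathcal E$, the event $\mathcal B_n$ fails only if $\max_i\eta_i>\eta_0$. So (C.7) is at most $C(1+n/N)$ times the sum of (C.9) and $\mathbb W(\mathcal E^c)$. Finally use $(1+n/N)^3\le C_\varepsilon e^{\varepsilon n/N}$, and replace $\varepsilon$ by $\varepsilon/5$. This gives (5.2). ∎

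## D Proofs of the Sharp Thresholds

We again take $\sigma=1$.

### D.1 Proof of Corollary 5.6

The upper bound is Theorem 5.4(a) with $n=\lceil(1+\varepsilon')d\log d\rceil$ and $\varepsilon'$ small.

For the lower bound, let $\beta$ be the coefficient of interest, and put $\varepsilon'=c_0\varepsilon$. Apply Theorem 5.5 with tolerance $\varepsilon'$, and with

$$N=d-1,\qquad\Lambda=T,\qquad\beta\sim\mathcal N(0,1/d),\qquad n=\lfloor(1-\varepsilon')d\log d\rfloor .$$

The bound (5.2) tends to zero. A valid interval must therefore cover $\beta'$ with $\mathbb W$-probability at least $1-\alpha-o(1)$.

Given $\mathcal D$, the variable $\beta'$ is Gaussian with precision at most

$$d+\sum_{t\le T-n}z_t^2\le(1+\varepsilon+o_P(1))(T-d\log d).$$

An interval of length $(1-\varepsilon)\ell^*$ covers it with conditional probability at most $2\Phi\big((1-\varepsilon)\sqrt{1+\varepsilon}\,z_{\alpha/2}\big)-1+o_P(1)$. The limit is less than $1-\alpha$, a contradiction. ∎

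### D.2 Proof of Corollary 5.7

Take $n=\Lambda=T$ and $N=d-1$, and let $\beta$ be uniform on $\{-b,b\}$. Choose $b=b(\tau)$ so that (5.2) is at most $1/8+o(1)$. Under $\mathbb W$, the variable $\beta'$ is independent of the data. So any estimator misses it by at least $b$ with probability at least $1/2$. Under the feedback mixture, the event in the corollary then has probability at least $3/8-o(1)$. Some component of the mixture gives it probability at least $1/4$. ∎

### D.3 Proof of Theorem 5.8

*Attainability.* Apply Theorem 5.4(b) with a sufficiently small tolerance, and note that $\log(d/k)\ge c_0\log d$. In case (i), take $n=(1+\varepsilon')d\log(d/k)$ with $\varepsilon'$ small. The second term of (5.1) is then $O(d^{-1/2-c})=o(b^*)$. In case (ii), take $n=(1-\varepsilon')T$. The first term is then $O(d^{-1/2})=O(b^\circ)$, and the second is $o(d^\varepsilon b^\circ)$.

*The prior.* Let $b$ be the size claimed to be unattainable. For the FDR, put $H'=H$. For the directional FDR, let $H'\subset H$ have size $\lfloor h/\log h\rfloor$. In both cases $h'=|H'|=o(d)$ and $\log(h'/k)\sim\log(h/k)$.

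Let $\beta$ be the block indexed by $H'$. Its entries are independent, equal to $b$ with probability $2k/h'$ and to zero otherwise. Then $\operatorname{tr}\operatorname{Cov}(\beta)\le2kb^2$. Take $N=d-h'$ and $\Lambda=T\log^3d$.

In case (i), take $n=\lfloor(1-c_0\varepsilon/2)\,d\log(d/k)\rfloor$, and note that $kb^2=O(k/d)$. In case (ii), take $n=T$, and note that $kb^2=d^{-2\varepsilon}e^{-T/d}$. With a small enough tolerance in Theorem 5.5, the bound (5.2) is $O(d^{-c})$ in both cases. Also $b\to0$, and for large $d$,

$$(T-n)b^2\le2(1-\varepsilon)\log(h'/k). \tag{D.1}$$

*The early observations locate few causes.* Let $p_j$ be the posterior probability that $\beta_j\ne0$ given the first $T-n$ observations, and set $p_j=0$ outside $H'$. Fix $\gamma\in(0,1)$, and let $A=\{j:p_j>\gamma\}$. For $j\in H'$, Markov's inequality gives $\mathbb P(j\in A\mid\beta_j=0)\le4k/(\gamma h')$.

Consider the log likelihood ratio of $\beta_j=b$ against $\beta_j=0$, based on these observations together with all the other coefficients. When $\beta_j=b$, it equals $\sum_{t\le T-n}(bz_{tj}\epsilon_t+b^2z_{tj}^2/2)$. By (D.1), its mean is at most $(1-\varepsilon)\log(h'/k)$ and its variance is $O(\log(h'/k))$. Chebyshev's inequality and a change of measure give

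$$\mathbb P(j\in A\mid\beta_j=b)\le(h'/k)^{1-\varepsilon/2}\,\frac{4k}{\gamma h'}+o(1)=o(1).$$

Thus $\mathbb E\sum_{j\in A}p_j=\sum_{j\in H'}\mathbb P(j\in A,\beta_j\neq0)=o(k)$.

Under $\mathbb W$ we have $\mathbb P(\beta'_j\ne0\mid\mathcal D)=p_j$. On the event $|\widehat S|\ge\varepsilon k$, the average of $p_j$ over $\widehat S$ is at most $\gamma+\sum_{j\in A}p_j/(\varepsilon k)$. Since $\gamma$ is arbitrary,

$$\mathbb E_{\mathbb W}\frac{|\widehat S\setminus\operatorname{supp}\beta'|}{\max(|\widehat S|,1)}\ge\mathbb W(|\widehat S|\ge\varepsilon k)-o(1). \tag{D.2}$$

*The FDR.* By Theorem 5.5, the left side of (D.2) is within $o(1)$ of the FDR under a mixture of feedback models. Validity therefore gives $\mathbb W(|\widehat S|\ge\varepsilon k)\le\alpha+o(1)$.

*The directional FDR.* Here we must also account for selections outside $H'$. Under $\mathbb W$,

$$\mathbb E\|\mu_n\|^2=\mathbb E\operatorname{tr}(\Lambda^{-1}I-P_n)\le TN/\Lambda^2 .$$

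Together with (C.9), this gives $\Lambda\|\mu_n+m_n\|^2/N=O_P(\log^{-3}d)$.

Apply one orthogonal matrix to $\vartheta$ and to every $w_t$. This preserves the white-design law and the posterior of $\beta$, and it rotates $\mu_n+m_n$. That vector therefore has a rotation-invariant law, and so

$$\sqrt\Lambda\,\|\mu_n+m_n\|_\infty=O_P(1/\log d).$$

On $\mathcal B_n$ we have $P_n-D_n\succeq I/(20\Lambda)$. Under $\pi_n$, each coordinate of $\vartheta$ thus takes either sign with probability $1/2+o_P(1)$, uniformly over coordinates.

By (C.6) and (C.7), the joint law of $(\beta',\vartheta,\mathcal D)$ under $\mathbb F$ is within $o(1)$ of the one obtained by drawing $\vartheta$ from $\pi_n$ under $\mathbb W$. So the directional FDR under $\mathbb F$ is at least half the left side of (D.2), minus $o(1)$. Validity gives $\mathbb W(|\widehat S|\ge\varepsilon k)\le2\alpha+o(1)$.

Finally, the prior has at least $k$ entries equal to $b$ with probability tending to one. In either case, the bound on $\mathbb P(|\widehat S|\ge\varepsilon k)$ therefore holds at some fixed $\theta$ with this property. ∎
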